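# Limits of the canonical correlation trace test for uncorrelated but dependent high dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which alternatives are detected by the independence test of Yang and Pan, which uses the sum of squared classical or regularized sample canonical correlation coefficients of $x\in\mathbb R^{p_1}$ and $y\in\mathbb R^{p_2}$. Each vector is a linear transform of independent components with uniformly integrable fourth powers, and the joint law is arbitrary. Both dimensions are proportional to the sample size $n$, with $\lim p_2/n<1$. The classical version also requires $\lim p_1/n<1$, and the regularized version requires the covariance eigenvalues of $x$ to be bounded away from zero and infinity. We prove that the test is consistent if and only if the sum $\theta$ of the squared population canonical correlations tends to infinity. In particular, its power against uncorrelated but dependent alternatives is uniformly bounded away from one. The proof shows that the bias and variance of every smooth linear spectral statistic are $O(1+\theta)$, and that for bounded $\theta$ every limit law of the test statistic has a normal component. An example shows that the limit itself need not be normal. We also compute the limiting power of the classical test in the two uncorrelated models simulated by Yang and Pan.

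## 1. Introduction

Data sets with about as many variables as observations are now routine, and it is often necessary to decide whether two groups of variables are related. Given i.i.d. copies $(x_i,y_i)$, $i\le n$, of a centered pair $x\in\mathbb R^{p_1}$, $y\in\mathbb R^{p_2}$, the problem is to test
$$\mathbb H_0:\ x\text{ and }y\text{ are independent}$$
against all other joint laws.

Put $X=(x_1,\dots,x_n)$, $Y=(y_1,\dots,y_n)$, $A_{xx}=XX^T/n$, $A_{xy}=XY^T/n$ and $A_{yy}=YY^T/n$. Yang and Pan [19] consider the eigenvalues $r_1^2,\dots,r_{p_1}^2\in[0,1]$ of
$$T_{xy}=(A_{xx}+tI)^{-}A_{xy}A_{yy}^{-}A_{xy}^T,$$
where $t\ge0$ and $A^-$ is the Moore–Penrose inverse. The $r_j$ are the classical sample canonical correlation coefficients if $t=0$, and the regularized ones if $t>0$. Under $\mathbb H_0$ they prove central limit theorems for
$$L_n(\phi)=\sum_{j=1}^{p_1}\phi(r_j^2).$$
Up to normalization, their test statistic is the trace $T_n=\sum_j r_j^2$.

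In Section 6 of [19] they ask whether this test also detects dependence without correlation. Their simulations point both ways. The power is high when the components of $y$ are even powers of those of $x$, and they attribute this to a change in the limiting spectral distribution. For a dependence of ARCH type, the test fails.

We answer the question for all joint laws whose marginals have independent components up to a linear map, under the moment and dimension conditions of Section 2. Let $\gamma_j$ be the population canonical correlations and $\theta=\sum_j\gamma_j^2$. The main result is that
$$\text{the trace test is consistent}\quad\Longleftrightarrow\quad\theta\to\infty .$$
Thus it is not consistent against any uncorrelated alternative, even one in which $y$ is a function of $x$. We also show that the limiting spectral distribution keeps its null form exactly when $\theta=o(n)$. For the classical statistic, the power observed in [19] comes instead from a bounded shift of the mean, which we compute.

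The obstacle is that quadratic forms in the joint vector need not concentrate. If $y=\pm x$ with a random sign and $x$ is standard normal, then $x^Ty/p_1$ is close to $\pm1$. Our strategy rests on the following observation. When the matrix of a quadratic form is a centered resolvent, the Efron–Stein inequality bounds the form by bilinear forms in two *different* observations, and these involve only the marginal laws. The mean of the resolvent is then controlled by a contraction argument. This gives tightness, which does not by itself keep the power below one. For that we construct an asymptotically normal $U$-statistic and show that it splits off from $T_n$ as an independent summand.

We now point out the closest earlier work. Under $\mathbb H_0$, the limiting spectral distribution is due to Wachter [16] and Yang and Pan [18, 19]. Central limit theorems are given in [21, 19, 4], and the Tracy–Widom law under a fourth moment tail condition in [17]. The results under alternatives that we know impose a model on the pair, such as a few correlated directions [3, 5, 14] or a linear regression [11].

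The theory of sample covariance matrices with dependent coordinates [2] assumes concentration of all quadratic forms. Adamczak [1] showed, essentially by the random sign example, that this is not necessary for the Marchenko–Pastur law; see also Yaskov [20]. These are first order results, which do not reach the scale of the test. Closest in spirit is Zhu, Zhang, Yao and Shao [22], who show that distance and kernel covariances reduce to sums of squared covariances in high dimension.

The paper is organized as follows. Section 2 contains the results on linear spectral statistics, Section 3 the power of the tests, and Section 4 the examples. All proofs are in Appendices A–C.

## 2. Methodology and theory

The following assumptions are in force unless stated otherwise.

**Assumption 1.** $p_1/n\to c_1\in(0,\infty)$ and $p_2/n\to c_2\in(0,1)$.

**Assumption 2.** $x=\Sigma_{xx}^{1/2}w$ and $y=\Sigma_{yy}^{1/2}v$, where $\Sigma_{xx}$ and $\Sigma_{yy}$ are positive definite. The components $W_j$ of $w$ are independent with mean zero and variance one, and the same holds for the components $V_j$ of $v$. The variables $W_j^4$ and $V_j^4$ are uniformly integrable over $j$ and $n$.

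**Assumption 3.** Either $t=0$ and $c_1<1$, or $t>0$ is fixed and the eigenvalues of $\Sigma_{xx}$ lie in a fixed compact subset of $(0,\infty)$.

**Remark 1.** If $Y$ has rank $n$, then $T_{xy}$ does not depend on $Y$, as noted in [11]. This is why we take $c_2<1$.

A *coupling* is any joint law $\mu$ of $(w,v)$ with the given marginals. For a coupling put
$$\theta=\theta(\mu)=\|E_\mu wv^T\|_F^2=\sum_j\gamma_j^2 .$$
The independent coupling is denoted by $\mu_0$, and $P_0,E_0$ refer to it. Test functions $\phi$ are real.

**Theorem 2.1.** *Let Assumptions 1–3 hold and let $\phi\in C^\infty[0,1]$. There are constants $c,C>0$ such that, for all large $n$ and every coupling $\mu$,*
$$|E_\mu L_n(\phi)-E_0L_n(\phi)|\le C(1+\theta),\qquad \operatorname{Var}_\mu L_n(\phi)\le C(1+\theta),\tag{2.1}$$
*and*
$$E_\mu T_n-E_0T_n\ge c\,\theta-C.\tag{2.2}$$

**Corollary 2.2.** *Let Assumptions 1–3 hold. Suppose that under independence the empirical spectral distribution of $T_{xy}$ converges in probability to a nonrandom law $F$. Under couplings $\mu_n$, it converges in probability to $F$ if and only if $\theta(\mu_n)=o(n)$.*

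**Remark 2.** For i.i.d. components, $F$ is Wachter's law if $t=0$. If $t>0$ and the spectral distribution of $\Sigma_{xx}$ converges, it is the law in Theorem 2.1(a) of [19]. Under our assumptions, independence can therefore be replaced in both results by absence of correlation.

For $t=0$, let $\varsigma$ be the semicircle probability law on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(\sqrt{c_1(1-c_2)}\pm\sqrt{c_2(1-c_1)})^2$, and put
$$\beta(\phi)=(1-c_1)(1-c_2)\int\phi'\,d\varsigma .$$
This is positive for every strictly increasing smooth $\phi$.

**Theorem 2.3.** *Let Assumptions 1–3 hold. Suppose that either*

*(i) $\phi(\lambda)=\lambda$, or*

*(ii) $t=0$, $\phi\in C^\infty[0,1]$ and $\beta(\phi)\ne0$.*

*Under any couplings $\mu_n$ with $\sup_n\theta(\mu_n)<\infty$, the sequence $L_n(\phi)-E_0L_n(\phi)$ is tight. Each of its subsequential limit laws is the convolution of a nondegenerate normal law with another probability law.*

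## 3. The power under arbitrary alternatives

Consider a test that rejects when $L_n(\phi)\notin[l_n,u_n]$. The critical values $-\infty\le l_n<u_n\le\infty$ are nonrandom and may depend on the marginal laws. Assume that the rejection probability under $\mu_0$ tends to some $\alpha\in(0,1)$. This covers one-sided and two-sided tests calibrated by a null central limit theorem, as in Theorems 2.2 and 2.3(a) of [19].

**Theorem 3.1.** *Let Assumptions 1–3 hold.*

*(a) In both cases of Theorem 2.3, and for every $\theta_0<\infty$,*
$$\limsup_{n\to\infty}\ \sup_{\mu:\ \theta(\mu)\le\theta_0}P_\mu\big(L_n(\phi)\notin[l_n,u_n]\big)<1 .$$

*(b) Suppose that $\phi(\lambda)=\lambda$ and $\liminf P_0(T_n>u_n)>0$. Then the power under couplings $\mu_n$ tends to one if and only if $\theta(\mu_n)\to\infty$.*

**Remark 3.** The bound in (a) is not explicit. The theorem does not cover the largest root, the function $\log(1-\lambda)$, which is singular at one, or the dividing-sample statistics of [19].

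## 4. Examples

Throughout this section $t=0$.

### 4.1. Componentwise dependence

**Proposition 1.** *In addition to Assumptions 1–3, suppose that the pairs $(W_j,V_j)$, $j\le\min(p_1,p_2)$, and the unpaired components are mutually independent. Suppose also that the eighth moments are bounded, that $EW_jV_j=0$, and that*
$$n^{-1}\sum_j\operatorname{Cov}(W_j^2,V_j^2)\to\bar\kappa .$$
*Then, for $\phi\in C^\infty[0,1]$ and $u\in\mathbb R$,*
$$E_\mu e^{iuL_n(\phi)}-e^{iu\bar\kappa\beta(\phi)}E_0e^{iuL_n(\phi)}\to0 .$$

In both uncorrelated models of [19], $x$ is standard normal. The null law of the $r_j$ is then the same for all $Y$ of full rank, and $T_n-E_0T_n\Rightarrow N(0,2c_1c_2(1-c_1)(1-c_2))$; see [19] or Corollary 1.14 of [4]. If $p_1\le p_2$ and $\operatorname{Cov}(W_j^2,V_j^2)=\kappa_0$, the one-sided test therefore has limiting power
$$\Phi\Big(\kappa_0\sqrt{\tfrac{c_1(1-c_1)(1-c_2)}{2c_2}}-z_{1-\alpha}\Big).$$

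Take $(c_1,c_2)=(1/4,1/2)$ and $\alpha=0.05$, as in [19].

- If $V_j$ is proportional to $W_j^{2k}-EW_j^{2k}$, then $\kappa_0=4k$. For $k=2$ the limiting power is $0.79$. The simulated values in [19] lie between $0.81$ and $0.87$.
- If $V_j$ is proportional to $N_j(\alpha_0+\alpha_1W_j^2)^{1/2}$ with independent standard normal $N_j$, then $\kappa_0=2\alpha_1/(\alpha_0+\alpha_1)$. For $\alpha_0=\alpha_1$ the limiting power is $0.09$.

### 4.2. A common random sign

The next example shows that the null central limit theorem does not extend to uncorrelated vectors. It also shows that a fourth moment is needed in Theorem 2.1.

**Proposition 2.** *Let $p_1=p_2$ and $p_1/n\to c\in(0,1)$. Let $w$ have i.i.d. components with a fixed symmetric law of variance one. Put $v=\varepsilon w$, where $\varepsilon$ is an independent uniform sign, so that $\theta=0$.*

*(a) If $w$ is normal, then*
$$T_n-E_0T_n\Rightarrow c(1-c)(1+N_1^2+2N_2),$$
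*where $N_1,N_2$ are independent standard normal variables.*

*(b) If $EW_1^4=\infty$, then $E_\mu T_n-E_0T_n\to\infty$.*

### 4.3. Correlated vectors

Corollary 2.2 does not come from a general principle that covariances determine the spectrum. Let $p_1=p_2$, $c_1<1/2$ and $1-c_1<\gamma<1$. Let $w$ be standard normal. Take $v=w$ with probability $\gamma$, and let $v$ be an independent copy of $w$ otherwise.

The matrix with columns $w_i-v_i$ has $(1-\gamma)n+o_P(n)$ nonzero columns. Hence at least $(c_1+\gamma-1)n+o_P(n)$ of the $r_j$ equal one. For the jointly normal pair with the same covariance, the joint sample covariance matrix has bounded condition number with probability tending to one, so all $r_j$ stay away from one.

## Appendix A. Some lemmas and the proof of Theorem 2.1

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and take $n$ large. Constants never depend on the coupling. The Efron–Stein inequality is used in the form $\operatorname{Var}F\le\sum_iE|F-F_i|^2$, where $F_i$ does not involve observation $i$.

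### A.1. Reductions

By invariance we take $\Sigma_{yy}=I$. Write $\Sigma=\Sigma_{xx}$, and take $\Sigma=I$ if $t=0$. Then $\Sigma_{xy}=Exy^T$ satisfies $c\theta\le\|\Sigma_{xy}\|_F^2\le C\theta$.

We use two published bounds. Let $\mathbf W$ be an $N\times q$ matrix, $N\ge q$, with i.i.d. rows and independent entries of mean zero, variance one and bounded fourth moment. Then $E\|\mathbf W\|\le C\sqrt N$ by Latała [10]. By Livshyts [12], for small $\epsilon>0$,
$$P\big(s_{\min}(\mathbf W)<\epsilon(\sqrt{N+1}-\sqrt q)\big)\le(C\epsilon\log(1/\epsilon))^{N-q+1}+e^{-cN}.\tag{A.1}$$
The anti-concentration hypothesis of [12] follows here from the Paley–Zygmund inequality.

Put $t_2=n^{-2}$, and put $t_1=t$ if $t>0$ and $t_1=n^{-2}$ otherwise. Define
$$P=X^T(XX^T+nt_1I)^{-1}X,\qquad Q=Y^T(YY^T+nt_2I)^{-1}Y.$$
Without the ridges $n^{-2}$, the nonzero eigenvalues of $PQ$ are the nonzero $r_j^2$. By (A.1), these ridges move $P$, $Q$ and each $r_j^2$ by $O(n^{-2})$ outside an event of exponentially small probability. They change $L_n(\phi)$ by $o(1)$ in $L^2$, and we keep them except in the proof of Proposition 2.

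Let $R=\operatorname{diag}(t_1I,t_2I)$ and $D=\operatorname{diag}(A_{xx},A_{yy})+R$. By (A.1), every moment of $\|D^{-1}\|$ is bounded. This remains true when up to three observations are deleted.

Let $\mathcal C$ be the convex cone of complex symmetric matrices with positive definite real part. It is closed under inversion, because
$$\operatorname{Re}M^{-1}=M^{-1}(\operatorname{Re}M)(M^{-1})^*=(M^{-1})^*(\operatorname{Re}M)M^{-1}.\tag{A.2}$$
On $\mathcal C$ we use the branch of $\log\det$ that is real on real matrices.

For $z\notin[-1,1]$, let $s_z$ be the nearest point of $[-1,1]$, and put $\eta=|z-s_z|$ and $\zeta=\overline{(z-s_z)}/\eta$. Then $\operatorname{Re}\zeta(z-s)\ge\eta$ for all $s\in[-1,1]$. Define
$$Z_i=\frac1{\sqrt n}\begin{pmatrix}x_i&0\\0&y_i\end{pmatrix},\quad J=\zeta\begin{pmatrix}z&-1\\-1&z\end{pmatrix},\quad H=\sum_iZ_iJZ_i^T+\zeta zR,\quad G=H^{-1}.$$
We have $H=\zeta D^{1/2}(z-S)D^{1/2}$, where $S$ is real symmetric and its nonzero eigenvalues are the nonzero $\pm r_j$. Hence $H\in\mathcal C$ and $\|G\|\le\|D^{-1}\|/\eta$.

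Put $\psi(s)=\phi(s^2)/2$. There is a compactly supported complex measure $\omega$ such that
$$\psi'(s)=\int\frac{\omega(dz)}{s-z}\quad(|s|\le1),\qquad\int d\omega=0,\qquad\int\eta^{-k}d|\omega|<\infty\ \text{ for all }k.$$
Indeed, one may take $\omega=\pi^{-1}\bar\partial\tilde g\,d^2z$, where $\tilde g$ is a compactly supported almost analytic extension of $\psi'$. For $\phi(\lambda)=\lambda$ we take instead $\omega=-z\,dz/(2\pi i)$ on $|z|=2$. We choose $\omega$ symmetric under conjugation, so that the $\omega$-integrals below are real. Since $\int d\omega=0$, the term $\log\det D$ drops out, and
$$L_n(\phi)=\text{const}+\int\log\det H\ d\omega.\tag{A.3}$$
From now on, constants may depend on $z$, but on bounded sets they grow at most like a power of $1/\eta$. They are therefore $|\omega|$-integrable.

For $M\in\mathcal C$ and a further observation $Z$, put $B_M=(J^{-1}+Z^TMZ)^{-1}$. Then $\|B_M\|\le(1+|z|)^2/\eta$. If a superscript $+$ denotes the addition of $Z$ to the sample, then
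$$G^+=G-GZB_GZ^TG,\qquad G^+ZJ=GZB_G,\qquad\log\det H^+-\log\det H=f(Z^TGZ),\tag{A.4}$$
where $f(q)=\log\det J+\log\det(J^{-1}+q)$. The first three derivatives of $f$ are bounded by $C$ on the convex set $\operatorname{Re}q\ge0$. Since $G^+-G$ has rank at most two, every moment of $\|G^+-G\|_*$ is bounded. We write $G_i$ for $G$ with observation $i$ deleted.

### A.2. Estimates that use only the marginals

**Lemma A.1.** *Let $Z,Z'$ be independent observations from two arbitrary couplings. Let $M$ be deterministic and let $\Delta$ be any random $2\times2$ matrix. Then*
$$E\|Z^TMZ'\|^4\le Cn^{-4}\|M\|_F^4,\tag{A.5}$$
$$E\|Z^TMZ\|^2\le Cn^{-1}\|M\|_F^2,\tag{A.6}$$
$$E\|Z^TMZ-EZ^TMZ\|^2\le Cn^{-1}\|M\|^2\quad\text{if $M$ is block diagonal},\tag{A.7}$$
$$\|nE[Z\Delta Z^T]\|\le C(E\|\Delta\|^2)^{1/2}.\tag{A.8}$$
*Moreover, the variables $n^2\|Z^TMZ'\|^4$ with $\|M\|\le1$ are uniformly integrable.*

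*Proof.* Independence of the components gives $E|a^Tx|^4\le C|a|^4$ and $\operatorname{Var}(x^TAx)\le C\|A\|_F^2$, and the same bounds for $y$. The second bound gives (A.7). The first gives $E\|MZ\|_F^4\le Cn^{-2}\|M\|_F^4$ by Minkowski's inequality.

Applying the last bound twice proves (A.5). Combining it with $\|Z^TMZ\|\le\|Z\|\|MZ\|$ proves (A.6). Hölder's inequality with exponents $4,2,4$, applied to $a^TZ\Delta Z^Ta'$, proves (A.8).

For the final claim, split every component into a centered bounded part and a centered part with small fourth moment. The contribution of the bounded parts to $\sqrt n\,Z^TMZ'$ is bounded in $L^8$. The rest is small in $L^4$ by the proof of (A.5). ∎

Let $\Pi$ be the mean of $G$ for $n-1$ observations in which $w$ and $v$ are independent standard normal vectors. By symmetry, $\Pi=\operatorname{diag}(\Pi_1,\pi_2I)$, and $\Pi_1=\pi_1I$ if $t=0$. Put
$$m=EZ^T\Pi Z=n^{-1}\operatorname{diag}(\operatorname{tr}\Sigma\Pi_1,\ p_2\pi_2),\qquad b=(J^{-1}+m)^{-1}.$$
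These matrices do not depend on the coupling.

**Lemma A.2.** *Let $G$ be built from $n-1$ or $n-2$ observations with law $\mu$, and put $\bar G=EG$ and $\theta=\theta(\mu)$. Let $Z$ be an independent observation from any coupling. Then*
$$\|\bar G-\Pi\|_F^2\le C(1+\theta),\qquad E\|Z^TGZ-m\|^2\le C(1+\theta)/n.\tag{A.9}$$
*Moreover,*
$$\big\|I-\Pi\{\operatorname{diag}(b_{11}\Sigma,b_{22}I)+\zeta zR\}\big\|_F\le C.\tag{A.10}$$

*Proof. Step 1: the centered resolvent.* Apply Efron–Stein conditionally on $Z$. By (A.4) and (A.5),
$$E\|Z^T(G-\bar G)Z\|^2\le C\sum_iE\|Z^TG_iZ_i\|^4\le C/n.\tag{A.11}$$
Write $G=(G-\bar G)+(\bar G-\Pi)+\Pi$. By (A.11), (A.6) and (A.7), the first bound in (A.9) implies the second. In the rest of the proof $Z$ has law $\mu$.

*Step 2: an approximate equation.* By (A.7) with $M=I$, there is a constant $C_0$ such that $\chi=1\{\|Z\|\le C_0\}$ satisfies $E(1-\chi)\le C/n$. For $M\in\mathcal C$ define
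$$\mathcal H(M)=nE[\chi ZB_MZ^T]+\zeta zR,\qquad\mathcal F(M)=\mathcal H(M)^{-1}.$$
By (A.8), $\|\mathcal H(M)\|\le C$ and $nE[\chi ZZ^T]\ge cI$. If $\|M\|\le C$, then (A.2) gives $\operatorname{Re}B_M\ge I/C$ on $\{\chi=1\}$. Hence $\operatorname{Re}\mathcal H(M)\ge I/C$, and
$$\|\mathcal F(M)\|\le C,\qquad\operatorname{Re}\mathcal F(M)\ge I/C.\tag{A.12}$$

Take expectations in $I=G^+H^+$. Exchangeability and (A.4) give
$$\|I-nE[GZB_GZ^T]-\zeta z\bar GR\|_F\le C.$$
By (A.11), $E\|B_G-\chi B_{\bar G}\|^2\le C/n$. Apply (A.8) conditionally on $G$, and then the Cauchy–Schwarz inequality. This shows that replacing $B_G$ by $\chi B_{\bar G}$ costs $Cn^{-1/2}$ in operator norm, hence $C$ in Frobenius norm. Since $G$ and $Z$ are independent,
$$\|I-\bar G\,\mathcal H(\bar G)\|_F\le C.\tag{A.13}$$

Next, (A.7) and (A.8) give
$$\left\|\mathcal H(\Pi)-\begin{pmatrix}b_{11}\Sigma&b_{12}\Sigma_{xy}\\b_{12}\Sigma_{xy}^T&b_{22}I\end{pmatrix}-\zeta zR\right\|_F\le C.\tag{A.14}$$
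Applied to the independent normal model, (A.13) and (A.14) prove (A.10). Returning to $\mu$, we obtain from (A.10) and (A.12)–(A.14)
$$\|\bar G-\mathcal F(\bar G)\|_F+\|\Pi-\mathcal F(\Pi)\|_F\le C\sqrt{1+\theta}.\tag{A.15}$$

*Step 3: passage to the operator norm.* For $M,M'\in\mathcal C$ of norm at most $C$, (A.12), (A.8) and (A.6) give
$$\|\mathcal F(M)-\mathcal F(M')\|\le C\big(E\|Z^T(M-M')Z\|^2\big)^{1/2}\le Cn^{-1/2}\|M-M'\|_F.$$
Put $M_1=\mathcal F(\bar G)$, $M_2=\mathcal F(\Pi)$ and $\epsilon=\sqrt{(1+\theta)/n}$. By (A.15), $\|M_k-\mathcal F(M_k)\|\le C\epsilon$ for $k=1,2$.

*Step 4: contraction.* We use a semi-metric of the kind employed in [13]; see also [9]. For $M,M'\in\mathcal C$, let $d(M,M')$ be the least $d$ such that
$$|a^*(M-M')a'|\le d\,(a^*\operatorname{Re}M\,a)^{1/2}(a'^*\operatorname{Re}M'\,a')^{1/2}\quad\text{for all }a,a'.$$
By (A.2), $d(M^{-1},M'^{-1})=d(M,M')$. Write $d_0=d(M_1,M_2)$, which is at most $C$ by (A.12).

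On $\{\chi=1\}$ we have $Z^T(\operatorname{Re}M_k)Z\le(1-\delta)\operatorname{Re}(J^{-1}+Z^TM_kZ)$ with $\delta=1/C$. Thus $d(B_{M_1},B_{M_2})\le(1-\delta)d_0$ on this event. By the Cauchy–Schwarz inequality, the same bound holds for $d(\mathcal H(M_1),\mathcal H(M_2))$, and hence for $d(\mathcal F(M_1),\mathcal F(M_2))$.

Step 3 and (A.12) now give
$$d_0\le(1-\delta)(1+C\epsilon)d_0+C\epsilon .$$
Since $d_0\le C$, it follows that $d_0\le C\epsilon$. Hence $\|M_1-M_2\|_F\le C\sqrt n\,\epsilon$. Together with (A.15), this proves (A.9). ∎

### A.3. Proofs of Theorem 2.1 and Corollary 2.2

*Proof of (2.1).* By (A.3) it suffices to treat $\log\det H$. Efron–Stein and (A.9) give
$$\operatorname{Var}\log\det H\le nE|f(Z^TGZ)-f(m)|^2\le C(1+\theta).$$

For the mean, put $\mu_s=s\mu+(1-s)\mu_0$. This is a coupling with $\theta(\mu_s)\le\theta$. We have
$$\frac d{ds}E_{\mu_s}\log\det H=nE\big[f(Z^TGZ)-f(Z_0^TGZ_0)\big],$$
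where $G$ is built from $n-1$ observations with law $\mu_s$, and $Z\sim\mu$ and $Z_0\sim\mu_0$ are independent of $G$.

Expand $f$ at $m$. By (A.9), the second order remainders contribute at most $C(1+\theta)$. The linear terms contribute $2b_{12}\operatorname{tr}(\bar G_{12}\Sigma_{xy}^T)$, where $\bar G_{12}$ is the off-diagonal block of $\bar G$. Since $\Pi$ is block diagonal, this is at most $C\|\bar G-\Pi\|_F\sqrt\theta\le C(1+\theta)$ in modulus. Integration over $s\in[0,1]$ completes the proof. ∎

*Proof of (2.2).* We have $ET_n=nE[P_{11}Q_{11}]+n(n-1)E[P_{12}Q_{12}]$.

First, $P_{11}=a/(1+a)$, where $a=x_1^TA_1x_1/n$ and $A_1=(n^{-1}\sum_{i\ge2}x_ix_i^T+t_1I)^{-1}$. By (A.7) and Efron–Stein applied to $\operatorname{tr}\Sigma A_1$, we get $\operatorname{Var}P_{11}\le\operatorname{Var}a\le C/n$. The same holds for $Q_{11}$. The diagonal terms under $\mu$ and $\mu_0$ therefore differ by $n\operatorname{Cov}_\mu(P_{11},Q_{11})=O(1)$.

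Next, let $A=(n^{-1}\sum_{i\ge3}x_ix_i^T+t_1I)^{-1}$ and $a_{ij}=x_i^TAx_j/n$. Define $A'$ and $a'_{ij}$ in the same way from $y$. Then
$$P_{12}=\frac{a_{12}}{(1+a_{11})(1+a_{22})-a_{12}^2},$$
and the denominator is at least one. Deleting $a_{12}^2$ from it changes $P_{12}$ by at most $|a_{12}|^3$. By (A.5) and Hölder's inequality,
$$n^2E[P_{12}Q_{12}]=E\|A^{1/2}\Gamma A'^{1/2}\|_F^2+O(1),\qquad\Gamma=E\Big[\frac{x_1y_1^T}{(1+a_{11})(1+a'_{11})}\,\Big|\,A,A'\Big].$$
By (A.7) and (A.8),
$$\Big\|\Gamma-\frac{\Sigma_{xy}}{(1+n^{-1}\operatorname{tr}\Sigma A)(1+n^{-1}\operatorname{tr}A')}\Big\|_F\le C(\|A\|+\|A'\|).$$
Hence $n^2E_0[P_{12}Q_{12}]=O(1)$.

By (A.1) and Latała's bound, with probability at least $1/2$ all eigenvalues of $A$ and $A'$ lie in $[1/C,C]$. On this event $\|A^{1/2}\Gamma A'^{1/2}\|_F^2\ge c\theta-C$, and elsewhere it is nonnegative. This proves (2.2). ∎

*Proof of Corollary 2.2.* If $\theta=o(n)$, apply (2.1) to the monomials. Conversely, convergence to $F$ under both laws gives $E_{\mu_n}T_n-E_0T_n=o(n)$ by bounded convergence. Then (2.2) gives $\theta=o(n)$. ∎

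## Appendix B. The normal component

In this appendix $\theta(\mu_n)$ is bounded and $\xi_i=(x_i,y_i)$. A *kernel* is a real symmetric square integrable function of $(\xi_1,\xi_2)$. Its norm as an integral operator on $L^2(\mu_n)$ is written $\|\cdot\|_{\rm op}$.

The interaction between two observations will be described by the kernel
$$h_\Pi=-n\int\operatorname{tr}\big(bZ_1^T\Pi Z_2\,bZ_2^T\Pi Z_1\big)\,d\omega .$$

**Lemma B.1.** *In both cases of Theorem 2.3, $h_\Pi-h\to0$ in $L^2$, where $h=h_1h_2$ and*
$$h_1=n^{-1/2}x_1^T\Lambda x_2,\qquad h_2=n^{-1/2}(\kappa\,y_1^Ty_2+x_1^T\Lambda'x_2).$$
*Here $\Lambda,\Lambda'$ are deterministic real symmetric matrices of bounded norm, $\Lambda\ge cI$, and $c\le|\kappa|\le C$.*

*Proof.* Since $\Pi$ is block diagonal,
$$h_\Pi=-\frac1n\int\Big\{(x_1^Tb_{11}\Pi_1x_2)^2+2b_{12}^2\pi_2(x_1^T\Pi_1x_2)(y_1^Ty_2)+(b_{22}\pi_2)^2(y_1^Ty_2)^2\Big\}d\omega .$$
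By (A.10),
$$b_{22}\pi_2=1+O(n^{-1/2}),\qquad\text{and}\qquad b_{11}\pi_1=1+O(n^{-1/2})\ \text{ if }t=0.\tag{B.1}$$
Since $\int d\omega=0$, the third term is negligible in $L^2$. So is the first if $t=0$. The integrand is unchanged when $\zeta$ is replaced by any nonzero scalar, and its coefficients are holomorphic off $[-1,1]$.

*The case $t=0$.* Put $\rho_n=b_{12}^2\pi_1\pi_2$. Substitute $J^{-1}=b^{-1}-m$ into the identity $(J^{-1})_{11}(J^{-1})_{22}=z^2(J^{-1})_{12}^2$ and use (B.1). This gives
$$(1-c_1+c_1\rho_n)(1-c_2+c_2\rho_n)=z^2\rho_n+o(1).$$
Also $|\rho_n|\le C(1+|z|)^4/\eta^4$, with $C$ independent of $z$. By Montel's theorem, $\rho_n$ converges to the solution that is bounded at infinity, which is
$$(1-c_1)(1-c_2)\int\frac{\varsigma(d\lambda)}{z^2-\lambda}.$$
For $0<s\le1$ we have $\int(z^2-s^2)^{-1}d\omega=-\psi'(s)/s=-\phi'(s^2)$. Therefore, for every smooth $\phi$,
$$\int\rho_n\,d\omega\to-\beta(\phi).\tag{B.2}$$
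The lemma holds with $\Lambda=I$, $\Lambda'=0$ and $\kappa=2\beta(\phi)$.

*The case $t>0$ and $\phi(\lambda)=\lambda$.* Now $-\int(\cdot)\,d\omega$ extracts the coefficient of $z^{-2}$ at infinity. Compute with $\zeta=1/z$. Then $\Pi$ and $b$ are holomorphic and uniformly bounded on $2\le|z|\le\infty$, and real for real $z$. The functions $\Pi,b_{11},b_{22}$ are even in $z$, and $b_{12}$ is odd.

Denote values at infinity by a superscript $\infty$, and put $\Lambda=\Pi_1^\infty$. Jensen's inequality gives $\Lambda\ge(\Sigma+tI)^{-1}$ and $\pi_2^\infty\ge1/2$. Moreover $b_{kk}^\infty=(1+m_{kk}^\infty)^{-1}\in[c,1]$, and
$$b_{12}=-b_{11}^\infty b_{22}^\infty z^{-1}+O(z^{-3}),\qquad b_{11}\Pi_1=b_{11}^\infty\Lambda+z^{-2}\Lambda_1+O(z^{-4}).$$
The matrix $\Lambda_1$ is bounded by Cauchy's estimate. The lemma holds with $\kappa=2(b_{11}^\infty b_{22}^\infty)^2\pi_2^\infty$ and $\Lambda'=2b_{11}^\infty\Lambda_1$. ∎

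The kernel $h$ may have eigenvalues of order one, as it does in Proposition 2(a). The next lemma shows that such eigenvalues never account for all of $h$. The partition in its proof is a variant of the weak regularity lemma [6].

**Lemma B.2.** *There are kernels $K=K_n$ such that $E[K\mid\xi_1]=0$, the variables $K^2$ are uniformly integrable, and*
$$\|K\|_{\rm op}\to0,\qquad E[Kh]-EK^2\to0,\qquad\liminf EK^2>0.$$

*Proof. Step 1.* The variance $\sigma_n^2$ of $h_1$ lies between two positive constants. Put $u_i=n^{-1/2}\Sigma^{1/2}\Lambda x_i$, so that $h_1(\xi_i,\xi_j)=u_i^Tw_j$. In probability, $|u_i|^2-\sigma_n^2\to0$, $u_1^Tu_3\to0$ and $\sum_ju_{ij}^4\to0$.

Apply Lyapunov's theorem conditionally on $\xi_1,\xi_3$. It shows that the values of $h_1/\sigma_n$ at the pairs $12,23,34,41$ are asymptotically independent and standard normal.

Fix $\epsilon\in(0,1)$, and put $g=1\{|h_1|\le\epsilon\}$ and $\bar g=Eg$. For large $n$ we have $c\epsilon\le\bar g\le C\epsilon$. Moreover,
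$$\|g-\bar g\|_{\rm op}^4\le E\prod_{ij\in\{12,23,34,41\}}\big(g(\xi_i,\xi_j)-\bar g\big)\to0.\tag{B.3}$$

We also have $Eh_2^2\ge\kappa^2p_2/n-C\theta/n\ge c$ and $Eh_2^4\le C$. By the Paley–Zygmund inequality, $P(|h_2|>c)\ge c$. Since $h_1$ is asymptotically normal, there is $c_*>0$ such that $E\min(1,|h|)\ge c_*$ for large $n$.

*Step 2.* Write $h=\sum_j\lambda_je_j\otimes e_j$ with orthonormal $e_j$ and decreasing $|\lambda_j|$. Then $\sum_j\lambda_j^2\le C$.

Fix $N$ and partition the sample space according to the values of $\lfloor Ne_j\rfloor$, $j\le N$. Let $\bar h$ be the average of $h$ over products of cells, and put $K^N=h-\bar h$. Averaging over cells moves each $e_j$, $j\le N$, by at most $1/N$. Hence
$$\|K^N\|_{\rm op}\le2|\lambda_{N+1}|+\frac2N\sum_{j\le N}|\lambda_j|\le CN^{-1/2}.$$
Since $\bar h$ is a conditional expectation of $h$, we have $E[K^Nh]=E(K^N)^2$. By Lemma A.1, $h^2$ is uniformly integrable. Hence so is $(K^N)^2$, over both $n$ and $N$.

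*Step 3.* Put $F=\min(1,|\bar h|)$, which is constant on products of cells. For any $a>0$, at most $(2aN+2)^N$ cells cover a set of probability at least $1-N/a^2$. Thus
$$|E[(g-\bar g)F]|\le(2aN+2)^{2N}\|g-\bar g\|_{\rm op}+2N/a^2.$$
By (B.3), $E[gF]=\bar g\,EF+o(1)$ for fixed $N$ and $\epsilon$.

On the other hand, $gF\le g(\epsilon|h_2|+|K^N|)$, so $E[gF]\le\bar g^{1/2}(C\epsilon+\|K^N\|_{L^2})$. Therefore
$$c_*\le EF+\|K^N\|_{L^2}\le C\epsilon^{1/2}+C\epsilon^{-1/2}\|K^N\|_{L^2}+o(1).$$
Choosing $\epsilon$ small gives $\liminf_n\|K^N\|_{L^2}\ge c$, with $c>0$ independent of $N$.

Now let $N=N_n\to\infty$ slowly, and let $K$ be $K^{N}$ centered in both variables. Centering does not increase the operator norm, and it changes the kernel by at most $3\|K^N\|_{\rm op}\to0$ in $L^2$. ∎

Let $G$ now be built from observations $3,\dots,n$, and let $E_{12}$ denote expectation over $\xi_1,\xi_2$. Put $q_{ij}=Z_i^TGZ_j$ and $B_i=(J^{-1}+q_{ii})^{-1}$. Two applications of (A.4) give
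$$L_n(\phi)=L_0+a(\xi_1)+a(\xi_2)+\Xi,\tag{B.4}$$
where $L_0$ does not involve $\xi_1,\xi_2$ and
$$a(\xi_i)=\int\{f(q_{ii})-f(m)\}\,d\omega,\qquad\Xi=\int\Xi_z\,d\omega,\qquad\Xi_z=f(q_{22}-q_{21}B_1q_{12})-f(q_{22}).$$
By (A.9) and (A.5), $Ea(\xi_1)^2\le C/n$ and $E(n\Xi)^2\le C$.

**Lemma B.3.** *$E_{12}[nK\Xi]-EK^2\to0$ in $L^1$.*

*Proof.* Fix $z$. Taylor's formula gives
$$|\Xi_z+\operatorname{tr}(bq_{12}bq_{21})|\le C\|q_{12}\|^2\min\big\{1,\ \|q_{12}\|^2+\|q_{11}-m\|+\|q_{22}-m\|\big\}.$$
The minimum tends to zero in probability, $n\|q_{12}\|^2$ is bounded in $L^2$, and $K^2$ is uniformly integrable. Hence $E_{12}[nK\Xi_z]+\mathcal Q(G,G)\to0$ in $L^1$, where $\mathcal Q$ is the deterministic bilinear form
$$\mathcal Q(M,M')=nE_{12}\big[K\operatorname{tr}(bZ_1^TMZ_2\,bZ_2^TM'Z_1)\big].$$

This form satisfies
$$|\mathcal Q(M,M')|\le\frac Cn\|M\|_F\|M'\|_F,\qquad|\mathcal Q(M,M')|\le\frac Cn\|K\|_{\rm op}\|M\|_*\|M'\|_*.\tag{B.5}$$
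The first bound follows from (A.5). For the second it suffices to take $M=u_1u_2^T$ and $M'=u_3u_4^T$ with unit vectors $u_j$. The trace then factors as $(u_4^TZ_1bZ_1^Tu_1)(u_2^TZ_2bZ_2^Tu_3)$, and each factor has $L^2$ norm at most $C/n$.

To bound the variance of $\mathcal Q(G,G)$, write
$$\mathcal Q(G,G)-\mathcal Q(G_i,G_i)=\operatorname{tr}N_i(G-G_i)+\mathcal Q(G-G_i,G-G_i).$$
Here $N_i$ depends only on $G_i$, and $\|N_i\|_F\le Cn^{-1/2}\|G_i\|$ by (B.5). By (A.4), the first term is bounded by $C\|Z_i^TG_iN_iG_iZ_i\|$, whose $L^2$ norm is at most $C/n$ by (A.6). The second term has $L^2$ norm at most $C/n$ by (B.5). Efron–Stein gives $\operatorname{Var}\mathcal Q(G,G)\le C/n$.

For the mean, let $\Delta_i$ be the martingale differences of $G$ as the observations are revealed in order. Each is a difference of conditional expectations of $G-G_i$, so $E\|\Delta_i\|_*^2\le C$. By the second bound in (B.5),
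$$|E\mathcal Q(G,G)-\mathcal Q(\bar G,\bar G)|=\Big|\sum_iE\mathcal Q(\Delta_i,\Delta_i)\Big|\le C\|K\|_{\rm op}\to0.$$
Finally, $|\mathcal Q(\bar G,\bar G)-\mathcal Q(\Pi,\Pi)|\le Cn^{-1/2}$ by (A.9) and (B.5).

Integrating in $z$ by dominated convergence, we get $E_{12}[nK\Xi]-E[Kh_\Pi]\to0$ in $L^1$. Lemmas B.1 and B.2 complete the proof. ∎

*Proof of Theorem 2.3.* Put $L=L_n(\phi)-E_0L_n(\phi)$ and
$$U=\frac1n\sum_{i<j}K(\xi_i,\xi_j).$$
Asymptotic normality of degenerate $U$-statistics of this kind goes back to Hall [8]. What we need is the joint law of $U$ and $L$.

Both variables are bounded in $L^2$, the former by degeneracy and the latter by Theorem 2.1. Given any subsequence, pass to a further one along which $(L,U)$ converges in law and $EK^2/2\to\tau^2>0$.

Fix real $s,s'$ and put $F=sL+s'U$. By (B.4), $F=F_0+\tilde a_1+\tilde a_2+\tilde\Xi$, where $F_0$ does not involve $\xi_1,\xi_2$ and
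$$\tilde a_i=sa(\xi_i)+\frac{s'}n\sum_{j\ge3}K(\xi_i,\xi_j),\qquad\tilde\Xi=s\Xi+\frac{s'}nK(\xi_1,\x_2).$$
Here $E\tilde a_i^2\le C/n$ and $E(n\tilde\Xi)^2\le C$. Exchangeability gives $E[Ue^{iF}]=\frac{n-1}2E[K(\xi_1,\xi_2)e^{iF}]$. We insert the expansion
$$e^{iF}=e^{iF_0}\Big\{e^{i\tilde a_1}e^{i\tilde a_2}+i\tilde\Xi+O\big(|\tilde\Xi|\min\{1,|\tilde a_1|+|\tilde a_2|+|\tilde\Xi|\}\big)\Big\}.$$

The last term contributes $o(1)$, because $K^2$ is uniformly integrable. Since $K$ is centered in each variable,
$$\big|E_{12}[Ke^{i\tilde a_1}e^{i\tilde a_2}]\big|=\big|E_{12}[K(e^{i\tilde a_1}-1)(e^{i\tilde a_2}-1)]\big|\le\|K\|_{\rm op}E_{12}\tilde a_1^2,$$
so the first term also contributes $o(1)$. Lemma B.3 evaluates the middle term. As $F-F_0\to0$ in probability, we obtain
$$E[Ue^{iF}]=i(s+s')\tau^2Ee^{iF}+o(1).$$

Let $\varphi(s,u)$ be the limiting characteristic function of $(L-U,U)$. Taking $s'=u-s$ gives $\partial_u\varphi=-u\tau^2\varphi$. Hence $\varphi(s,u)=\varphi(s,0)e^{-\tau^2u^2/2}$. In the limit, $U$ is therefore $N(0,\tau^2)$ and independent of $L-U$. ∎

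*Proof of Theorem 3.1.* Suppose that (a) fails. Then along a subsequence there are couplings with $\theta\le\theta_0$ whose power tends to one.

Pass to a further subsequence along which $L_n(\phi)-E_0L_n(\phi)$ converges in law, both under these couplings and under $\mu_0$. We may also assume that $l_n-E_0L_n(\phi)\to l$ and $u_n-E_0L_n(\phi)\to u$ in $[-\infty,\infty]$. By Theorem 2.3, both limit laws have everywhere positive densities. The null limit gives mass $1-\alpha>0$ to $[l,u]$, so $l<u$. The other limit then gives positive mass to $(l,u)$, a contradiction.

In (b), necessity follows from (a). For sufficiency, the null variance is bounded, so $u_n-E_0T_n$ is bounded above. If $\theta\to\infty$, then (2.1), (2.2) and Chebyshev's inequality give $T_n-E_0T_n\to\infty$ in probability. ∎

## Appendix C. Proofs for the examples

*Proof of Proposition 1.* Put $\varphi_s=E_{\mu_s}e^{iuL_n(\phi)}$, and let $G$ be built from $n-1$ observations with law $\mu_s=s\mu+(1-s)\mu_0$. All estimates below are uniform in $s$.

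Given $G$, the matrix $Z^TGZ$ has the same mean $\hat m$ for $Z\sim\mu$ and for $Z\sim\mu_0$. By (A.9), $E\|\hat m-m\|^2\le C/n$. Put $\delta=Z^TGZ-\hat m$. Under both laws, the joint vector consists of independent blocks of size at most two with bounded eighth moments. Burkholder's inequality therefore gives $E\|\delta\|^4\le C/n^2$.

Write $L_n(\phi)=L_0+\int\{f(\hat m+\delta)-f(\hat m)\}d\omega$, where $L_0$ does not involve $Z$. Expand the exponential to second order in $\delta$. The linear terms have conditional mean zero. The cubic remainder is $O(n^{-3/2})$ in $L^1$, and so is the error from replacing $(J^{-1}+\hat m)^{-1}$ by $b$ in the quadratic terms. Thus
$$\frac{d\varphi_s}{ds}=-\frac n2E\Big[e^{iuL_0}\,\mathcal D\Big\{iu\int\operatorname{tr}(b\delta b\delta)\,d\omega+u^2\Big(\int\operatorname{tr}(b\delta)\,d\omega\Big)^2\Big\}\Big]+o(1),$$
where $\mathcal D$ is the conditional expectation for $Z\sim\mu$ minus that for $Z\sim\mu_0$.

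The two laws have the same covariance. Hence $\mathcal D\{\delta_{kl}(z)\delta_{k'l'}(z')\}$ equals $n^{-2}$ times a sum over $j$. Each summand is a mixed fourth cumulant of $(W_j,V_j)$ multiplied by one entry of $G(z)$ and one of $G(z')$, with indices in $\{j,p_1+j\}$.

By Efron–Stein and (A.4), every entry of $G$ has variance at most $C/n$. Also $\|\bar G-\Pi\|_F\le C$. We may therefore replace $G$ by the diagonal matrix $\Pi$ at a cost $O(n^{-3/2})$ in $L^1$. The only differences that remain are of the form
$$n\mathcal D\{\delta_{11}(z)\delta_{22}(z')\}=\bar\kappa\,\pi_1(z)\pi_2(z')+o_{L^1}(1).$$
Consequently,
$$\frac{d\varphi_s}{ds}=-\bar\kappa\Big\{iu\int\rho_n\,d\omega+u^2\int b_{11}\pi_1\,d\omega\int b_{22}\pi_2\,d\omega\Big\}\varphi_s+o(1).$$
By (B.1) and (B.2), the right side is $iu\bar\kappa\beta(\phi)\varphi_s+o(1)$. Integration over $s\in[0,1]$ gives the result. ∎

*Proof of Proposition 2.* Let $P$ be the projection onto the row space of $(w_1,\dots,w_n)$. Then $T_n=\sum_{i,j}\varepsilon_i\varepsilon_jP_{ij}^2$. By symmetry $EP_{12}=0$, so $E_0T_n=n(EP_{11})^2$.

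(a) Put $s=c(1-c)$. Let $M_{ij}=P_{ij}^2-EP_{12}^2$ for $i\ne j$, and $M_{ii}=0$. With $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$,
$$T_n-E_0T_n=\sum_i(P_{ii}-p_1/n)^2+EP_{12}^2\sum_{i\ne j}\varepsilon_i\varepsilon_j+\boldsymbol\varepsilon^TM\boldsymbol\varepsilon .$$

The leading $4\times4$ block of $P$ has a matrix beta law. By the central limit theorem for Wishart matrices and the delta method, the corresponding entries of $\sqrt n\,(P-(p_1/n)I)$ on and above the diagonal converge to independent centered normal variables. Their variances are $2s$ on the diagonal and $s$ off it. All moments converge as well, since $P_{11}$ is a beta variable and $2P_{12}$ is a difference of two such variables.

By exchangeability, it follows that $nEP_{12}^2\to s$ and that
$$\sum_i(P_{ii}-p_1/n)^2\to2s,\qquad\operatorname{tr}M^2\to2s^2\qquad\text{in }L^2.$$
In $E\operatorname{tr}M^4$, the terms with four distinct indices are $o(n^{-4})$, and the $O(n^3)$ other terms are $O(n^{-4})$. Hence $\|M\|\to0$ in probability.

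We now use the invariance principle [15]. For multilinear polynomials of bounded degree and variance whose maximal influence tends to zero, it allows independent signs to be replaced by standard normal variables. Apply it, given $P$, to linear combinations of $n^{-1/2}\sum_i\varepsilon_i$ and $\boldsymbol\varepsilon^TM\boldsymbol\varepsilon$. For normal variables, diagonalizing $M$ shows that this pair converges to $(N_1,2sN_2)$. The limit of $T_n-E_0T_n$ is therefore $2s+s(N_1^2-1)+2sN_2$.

(b) We have $E_\mu T_n-E_0T_n=n\operatorname{Var}P_{11}$. Let $\mathbf r=(W_{j1},\dots,W_{jn})^T$ be row $j$ of $(w_1,\dots,w_n)$, and let $M$ now be the projection onto the orthogonal complement of the other rows. Then $P_{11}=1-M_{11}+\Delta$, where, with $0/0=0$,
$$\Delta=\frac{(M\mathbf r)_1^2}{|M\mathbf r|^2}\ge\frac{(M\mathbf r)_1^2}{|\mathbf r|^2}.$$
Exchangeability gives $E\Delta\le1/n$ and $EM_{11}\ge1-p_1/n$.

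Fix $a>0$ and put $g_j=\min(W_{j1}^2,a)$. This variable is independent of $M$ and satisfies $Eg_j\le1$. Averaging over the sign of $W_{j1}$ gives
$$\operatorname{Cov}(P_{11},g_j)\ge(1-p_1/n)^2E\big[g_jW_{j1}^2/|\mathbf r|^2\big]-1/n.$$
By the law of large numbers and Fatou's lemma,
$$\liminf_nn\operatorname{Cov}(P_{11},g_j)\ge(1-c)^2Eg_1^2-1.$$
The $g_j$, $j\le p_1$, are independent. Once the last bound is positive, Bessel's inequality therefore yields
$$\liminf_nn\operatorname{Var}P_{11}\ge c\,\frac{\{(1-c)^2Eg_1^2-1\}^2}{Eg_1^2}.$$
As $a\to\infty$, $Eg_1^2\to EW_1^4=\infty$, and the claim follows. ∎
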